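\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\pf}{\noindent{\sc Proof.\ }}
\newcommand{\epf}{\hfill$\dashv$\par\medskip}
\newcommand{\ra}{\rightarrow}
\newcommand{\wn}[1]{[\![{#1}]\!]}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\opZ}{\mathsf{Z}}
\newcommand{\opU}{\mathsf{U}}
\newcommand{\LF}{\mathcal{L}_F}
\newcommand{\LM}{\mathcal{L}_M}
\newcommand{\LB}{\mathcal{L}_B}
\newcommand{\KF}{\mathbf{2WKF}^{\circ}}
\newcommand{\KB}{\mathbf{2WKB}^{\circ}}
\newcommand{\ML}{\mathbf{2WML}^{\circ}}
\newcommand{\BML}{\mathbf{2WBML}^{\circ}}

\begin{document}
\title{A Complete Axiomatization of Weighted Boolean Modal Logic for Fuzzy Formal Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted Boolean Modal Logic for Fuzzy Formal Contexts}
\institute{}
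\maketitle

\begin{abstract}
We axiomatize the formulas of the \emph{two-sorted weighted modal logic} of Howlader and Liau that are valid in all fuzzy formal contexts, and we do the same for its \emph{multi-relational Boolean extension}. Both problems were left open by those authors, whose completeness theorems cover the necessity and sufficiency fragments separately, for premises with finitely many degrees. We first show that one of their axioms fails in infinite contexts and that their two full systems are incomplete. We then present sound and complete systems with finitely many schemes. For a set of degrees that contains $0$ and is closed under $c\mapsto1-c$, these systems are \emph{strongly complete} exactly when the set is \emph{discrete}; otherwise no sound finitary system is. Two families of infinitary rules give completeness for every countable set of premises, with arbitrary real degrees. Finally, validity is decidable for rational degrees, and restoring the discarded axiom axiomatizes validity in finite contexts.

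\keywords{weighted modal logic \and Boolean modal logic \and possibility theory \and formal concept analysis \and completeness}
\end{abstract}

\section{Introduction}
Formal concept analysis (FCA) starts from a {\em formal context}, which consists of a set $G$ of objects, a set $M$ of attributes, and an incidence relation between them~\cite{fca}. If incidence is a matter of degree, the relation becomes a map $\tilde I:G\times M\ra[0,1]$ and the context is called {\em fuzzy}. Each row and each column of a fuzzy context is a possibility distribution, and the operators of FCA turn into the set functions of possibility theory~\cite{dsp}.

These operators have natural modal counterparts. Rough approximation corresponds to necessity, and the derivation of formal concepts corresponds to sufficiency. Boolean modal logic~\cite{gpt,gp} combines the two modalities, and a complete two-sorted version of it is available for crisp contexts~\cite{hlcrisp}.

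For fuzzy contexts, Howlader and Liau~\cite{hl} introduced the logic {\bf 2WML}, building on quantitative modal logic~\cite{qml}. Its modalities put strict or non-strict lower bounds on necessity and guaranteed possibility measures. They also defined an extension {\bf 2WBML} with unions, intersections, and complements of several fuzzy relations. Their main theorem and its dual~\cite[Theorems 3 and 4]{hl} assert that the necessity fragment {\bf 2WKB} and the sufficiency fragment {\bf 2WKF} are sound and complete, provided that only finitely many degrees occur in the premises. They name completeness for the two full languages as their first open problem.

In this paper, we solve that problem and determine how far the restriction on degrees can be relaxed. A correction is needed first. The converse axiom for strict modalities in~\cite{hl} is not valid, since an infimum need not be attained. Thus, even the two fragments have not been axiomatized over all fuzzy contexts. Our results, which hold for the two fragments and for both full languages, are as follows.
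\begin{enumerate}
\item Finitely many schemes axiomatize validity in all fuzzy contexts. If $D$ is a set of degrees that contains $0$ and is closed under $c\mapsto1-c$, then the systems are strongly complete for formulas with degrees in $D$ iff every point of $D$ is isolated in $D$. For every other such $D$, compactness fails (Theorems~\ref{sound} and~\ref{main}).
\item Validity of formulas with rational degrees is decidable (Corollary~\ref{dec}), although the finite model property fails.
\item With two families of infinitary rules, the systems are complete for all countable sets of premises, whatever their degrees. No sound calculus whose derivations use countably many premises is complete for arbitrary sets (Theorem~\ref{inf}).
\item Adding the strict converse axiom for degrees below $1$ gives exactly the formulas valid in finite contexts (Theorem~\ref{fin}).
\end{enumerate}

The main difficulty lies in the multi-relational language. Cuts of fuzzy relations at different levels cannot be combined in one modality, so the Boolean algebra of relations used in~\cite{gp} is unavailable. Moreover, a strict bound asserted by an object holds uniformly along a row, while one asserted by an attribute holds uniformly along a column. The interaction of the two calls for an axiom of a new kind, which we show to be independent of the others.

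Modalities with numerical thresholds have also been studied for similarity relations~\cite{eggr}, distance spaces~\cite{metric}, and weighted transition systems~\cite{wts}. Unattained infima are a known source of difficulty in fuzzy description logic~\cite{hajek}. Besides maximally consistent sets and unravelling, we borrow three tools: the involution on prime filters of Bia{\l}ynicki-Birula and Rasiowa~\cite{bbr}, Goldblatt's treatment of infinitary rules~\cite{gold}, and the copying method of Boolean modal logic~\cite{gp}.

Section~\ref{sec2} fixes notation for weights and fuzzy relations. Section~\ref{sec3} presents the languages, examines the earlier systems, and introduces the new ones. The main theorem is in Section~\ref{sec4}. Section~\ref{sec5} treats countable sets of premises and finite contexts, and Section~\ref{sec6} concludes. The longer proofs are given in the appendices.

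\section{Preliminaries}\label{sec2}
\subsection{Weights and scales}
A {\em weight} is a real $c\in[0,1]$ or a symbol $c^+$ with $c\in[0,1]$. In both cases, $c$ is its {\em degree}. We use $c,d,e,r$ for reals and $x,y,z$ for weights. Weights are linearly ordered by putting $c<c^+<d$ whenever $c<d$, and $1<1^+$. Thus $r\ge c^+$ means $r>c$. The weights other than $0$ and $1^+$ are {\em proper}.

Put $c^*=(1-c)^+$ and $(c^+)^*=1-c$. This involution reverses the order, preserves properness, and exchanges the weights $\le\frac12$ with those $>\frac12$. For $r\in[0,1]$,
\begin{equation}\label{star}
1-r\ge x\quad\mbox{iff}\quad r<x^*.
\end{equation}

\begin{definition}{\rm
A {\em scale} is a set $D\subseteq[0,1]$ that contains $0$ and is closed under $c\mapsto1-c$. It is {\em discrete} if each of its points is isolated in $D$. We write $W_D$ for the set of proper weights with degree in $D$.}
\end{definition}
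Finite scales are discrete, and so is the infinite scale $\{\frac12\pm\frac1n\mid n\ge2\}$.

\subsection{Indices and fuzzy contexts}
Let $\Pi_0$ be a nonempty set of primitive indices. {\em Indices} are generated by
\[i::=\mathsf0\mid\sa\mid i\cap i\mid i\cup i\mid\ov i\qquad(\sa\in\Pi_0),\]
and $\mathsf1$ stands for $\ov{\mathsf0}$. We write $i\le j$ if this inequality holds in every De Morgan algebra, that is, in every bounded distributive lattice with an order-reversing involution. The relation $\le$ is decidable by means of normal forms.

Filters and ideals of indices are taken with respect to $\le$. We use the prime filter theorem for distributive lattices: a filter disjoint from an ideal extends to a prime filter disjoint from that ideal. If $P$ is a prime filter, then so is $P^*=\{i\mid\ov i\notin P\}$, and $P\mapsto P^*$ is an involution that reverses inclusion~\cite{bbr}.

A {\em label} is a map $\lambda:\Pi_0\ra[0,1]$. It extends to all indices by reading $\mathsf0$, $\cap$, $\cup$, and complement as $0$, $\min$, $\max$, and $r\mapsto1-r$.

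\begin{definition}{\rm
A {\em (multi-relational) fuzzy context} $(G,M,\tilde I)$ consists of disjoint nonempty sets $G$ and $M$ and a map $\tilde I$ that assigns a label to each pair in $G\times M$. The value of the label of $(g,m)$ at $i$ is denoted by both $\tilde I_i(g,m)$ and $\tilde I_i(m,g)$.}
\end{definition}

\section{Two-sorted Weighted Modal Logics}\label{sec3}
There are two sorts of formulas, for objects and for attributes, each with a nonempty set of propositional symbols. Each sort is closed under $\neg$ and $\wedge$. If $\chi$ is a formula, $x$ a weight, and $i$ an index, then $\wn x^i\chi$ is a formula of the opposite sort. We suppress sort subscripts, and every scheme is meant for both sorts.

A {\em model} is a fuzzy context with a valuation that interprets the symbols of the two sorts by subsets of $G$ and of $M$, respectively. The connectives are classical, and
\[w\models\wn x^i\chi\quad\mbox{iff}\quad{\vartriangle}^i_w(\chi)\ge x,\qquad\mbox{where }{\vartriangle}^i_w(\chi)=\inf\{\tilde I_i(w,u)\mid u\models\chi\}\]
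and $\inf\emptyset=1$. For formulas of one sort, $\Gamma\models\phi$ means that $\phi$ holds at every point of every model at which $\Gamma$ holds. The necessity modalities are defined by $[x]^i\chi:=\wn x^{\ov i}\neg\chi$. This is the semantics of~\cite{hl}.

Fix $\sa\in\Pi_0$. We consider three languages.
\begin{itemize}
\item $\LF$ has only the index $\sa$. It is the sufficiency fragment.
\item $\LM$ has the indices $\sa$ and $\ov\sa$. It is the language of {\bf 2WML}, with $\wn x^{\ov\sa}\chi$ in the role of $[x]\neg\chi$.
\item $\LB$ has all indices. It is the language of {\bf 2WBML}.
\end{itemize}
For a language $\mathcal L$ and a scale $D$, let $\mathcal L(D)$ consist of the formulas of $\mathcal L$ whose degrees all lie in $D$. We also define
\[\opZ\chi:=\wn1^{\sa}\chi\wedge\wn1^{\ov\sa}\chi\ \mbox{ in }\LM,\qquad\opZ\chi:=\wn1^{\mathsf0}\chi\ \mbox{ in }\LB,\qquad\opU\chi:=\opZ\neg\chi.\]
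Then $\opZ\chi$ says that no point satisfies $\chi$, and $\opU\chi$ says that all points of the sort of $\chi$ do.

\subsection{The earlier systems}
Each system of~\cite{hl} contains the strict converse axiom
\[(\mathrm B^+)\qquad\phi\ra\wn{c^+}^i\wn{c^+}^i\phi\]
or its necessity form $\phi\ra[c^+]^i\neg[c^+]^i\neg\phi$. At $c=1$, these make the systems inconsistent, because formulas beginning with a modality of weight $1^+$ are refutable. We therefore always read them with $c<1$. Even so, they are not valid.

\begin{example}\label{ex}{\rm
Consider one reader $g$ and documents $m_1,m_2,\ldots$, where the interest of $g$ in $m_n$ is $\tilde I_\sa(g,m_n)=c+(1-c)/n$. Every document satisfies $\wn{c^+}^\sa\top$. However, the infimum of the interest of $g$ over these documents is exactly $c$. Hence $g\not\models\wn{c^+}^\sa\wn{c^+}^\sa\top$.}
\end{example}

\begin{proposition}\label{old}{\rm
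None of the systems {\bf 2WKB}, {\bf 2WKF}, {\bf 2WML}, and {\bf 2WBML} of~\cite{hl} is sound for the class of all models. Moreover, the last two do not prove the valid formula $\opU q\ra\opU\opU\opU q$.}
\end{proposition}
\pf Example~\ref{ex} refutes $(\mathrm B^+)$, and the complemented context refutes its necessity form.

For the second claim, evaluate formulas in a finite bipartite graph with labelled edges, taking each infimum over neighbours only. Then $\opU$ is the ordinary box of the graph. All axioms and rules of the two systems remain sound. Indeed, infima are minima, so the distribution, converse, and bookkeeping axioms and the generalization rules hold. The two connection axioms say that a minimum is at most a maximum when some neighbour satisfies the formula concerned. The laws for indices hold edge by edge. On a path $g_1,m_1,g_2,m_2$ with $q$ true only at $m_1$, the formula fails at $g_1$.\epf

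Since $(\mathrm B^+)$ holds in all finite models, Example~\ref{ex} also shows that the finite model property fails, already in $\LF$.

\subsection{The systems $\KF$, $\ML$, and $\BML$}
Figure~\ref{axioms} defines systems $\KF$, $\ML$, and $\BML$ for $\LF$, $\LM$, and $\LB$, respectively. We write $\Gamma\vdash\phi$ if $\bigwedge\Gamma_0\ra\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$.

\begin{figure}[t]
\centering
\fbox{\parbox{116mm}{
\begin{enumerate}
\item Axioms and rules of all three systems
\begin{enumerate}
\item (PL): propositional tautologies
\item (K): $\wn x^i(\chi\wedge\neg\phi)\ra(\wn x^i\phi\ra\wn x^i\chi)$
\item (B): $\phi\ra\wn c^i\wn c^i\phi$, for real $c$
\item (BK): $\wn0^i\phi$;\quad $\neg\wn{1^+}^i\phi$;\quad $\wn x^i\phi\ra\wn y^i\phi$ if $y\le x$
\item (MP): from $\phi$ and $\phi\ra\chi$ infer $\chi$
\item (UG): from $\neg\phi$ infer $\wn1^i\phi$
\end{enumerate}
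\item Axioms of both $\ML$ and $\BML$
\begin{enumerate}
\item (U): $\neg\opZ\top$;\quad $\opU\phi\ra\opU\opU\opU\phi$
\end{enumerate}
\item Axiom of $\ML$
\begin{enumerate}
\item (CON): $\wn x^{\sa}\phi\wedge\wn{x^*}^{\ov\sa}\phi\ra\opZ\phi$
\end{enumerate}
\item Axioms of $\BML$
\begin{enumerate}
\item (LE): $\wn x^i\phi\ra\wn x^j\phi$ if $i\le j$
\item (I): $\wn1^{\mathsf1}\phi$;\quad $\wn x^i\phi\wedge\wn x^j\phi\ra\wn x^{i\cap j}\phi$
\item (H): $\wn{\frac12}^{i\cup\ov i}\phi$
\item (DS): $\wn x^{i\cup j}\phi\wedge\wn{x^*}^{\ov i}\phi\ra\wn x^j\phi$
\item (MIX): $\phi\wedge\wn{c^+}^h\chi\wedge\wn{1-c}^{\ov i}\chi\ra\wn c^j(\chi\wedge\wn{c^+}^k\phi)$\\ if $h\cap k\le i\cup j$
\end{enumerate}
\end{enumerate}}}
\caption{The axiomatic systems $\KF$, $\ML$, and $\BML$}\label{axioms}
\end{figure}

The first group is {\bf 2WKF} without $(\mathrm B^+)$, with the negations in (K) rearranged. Axiom (U) says that the domains are nonempty and that every object--attribute pair carries a label. Axiom (H) is the fuzzy remnant of the excluded middle. Axiom (DS) is a modal form of the graded disjunctive syllogism familiar from reasoning with Zadeh's connectives (cf.~\cite{straccia}). Finally, (MIX) combines two strict bounds on the same pair, one asserted at each end.

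\begin{theorem}\label{sound}{\rm
In each of the three systems, $\Gamma\vdash\phi$ implies $\Gamma\models\phi$.}
\end{theorem}
\pf Axiom (K) holds because the infimum over a union of two sets is the smaller of the two infima. For (B), if $w\models\phi$ and $u\models\wn c^i\phi$, then $\tilde I_i(w,u)\ge c$, and a non-strict bound passes to the infimum over $u$. Axiom (CON) follows from (\ref{star}).

Suppose that the antecedent of (DS) holds at $w$, and let $r={\vartriangle}^{i\cup j}_w(\phi)$. For every $u\models\phi$, we have $\tilde I_i(w,u)<x\le r$ by (\ref{star}), so $\tilde I_j(w,u)\ge r$. Hence ${\vartriangle}^j_w(\phi)\ge r\ge x$.

Suppose that the antecedent of (MIX) holds at $w$, and let $u\models\chi\wedge\wn{c^+}^k\phi$. The label $\lambda$ of $w$ and $u$ satisfies $\lambda(h)>c$, $\lambda(k)>c$, and $\lambda(i)\le c$. The side condition gives $\lambda(j)>c$. So the infimum over all such $u$ is at least $c$. The remaining axioms and the rules are immediate.\epf

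\begin{proposition}\label{indep}{\rm
If there are at least four primitive indices, then (MIX) is not derivable from the rest of $\BML$.}
\end{proposition}
\pf See Appendix~\ref{appC}.\epf

The necessity fragment needs no separate treatment. Let $\KB$ be {\bf 2WKB} without its strict converse axiom. This system makes each $[x]$ with $x\ne1^+$ a normal box, and it has the axiom $\phi\ra[c]\neg[c]\neg\phi$ and the analogue of (BK). It is sound by the argument above. The translation $\rho$ of~\cite{hl} replaces $\wn x^\sa$ by $[x]\neg$. It keeps degrees, sends theorems of $\KF$ to theorems of $\KB$, and preserves truth when the relation is complemented. By inserting double negations, we see that each necessity formula is provably equivalent to some $\rho(\phi)$. Hence all results below transfer from $\KF$ to $\KB$, with any added axioms and rules translated by $\rho$.

\section{Completeness over Discrete Scales}\label{sec4}
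From now on, $\mathbf S$ is any of the three systems and $\mathcal L$ is its language. Our main theorem is the following.

\begin{theorem}\label{main}{\rm
For a scale $D$, the following are equivalent.
\begin{enumerate}
\item $D$ is discrete.
\item For every set $\Gamma\cup\{\phi\}\subseteq\mathcal L(D)$ of formulas of one sort, $\Gamma\vdash\phi$ iff $\Gamma\models\phi$.
\item Every finitely satisfiable subset of $\mathcal L(D)$ of one sort is satisfiable.
\end{enumerate}
In particular, the theorems of $\mathbf S$ are exactly the valid formulas of $\mathcal L$.}
\end{theorem}
\pf (1)$\Rightarrow$(2). If $\Gamma\not\vdash\phi$, extend $\Gamma\cup\{\neg\phi\}$ to a maximally consistent set $\Sigma$. Lemmas~\ref{types} and~\ref{truth} below give a point of a model that satisfies $\Sigma\cap\mathcal L(D)$. Thus $\Gamma\not\models\phi$. The converse is Theorem~\ref{sound}.

(2)$\Rightarrow$(3). A derivation of $\bot$ uses only finitely many premises.

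(3)$\Rightarrow$(1). Suppose that $c\in D$ is not isolated. Replacing $c$ by $1-c$ if necessary, we find $c_n\in D$ with $c_n<c$ and $\lim c_n=c$. The set $\{\wn{c_n}^\sa\top\mid n\ge1\}\cup\{\neg\wn c^\sa\top\}$ is unsatisfiable, but each finite subset has a model with one object and one attribute.

The last assertion holds because each formula lies in $\mathcal L(D)$ for a finite $D$.\epf

We now construct the model. All lemmas of this section are proved in Appendix~\ref{appA}.

\subsection{Types and constraints}
A {\em type} is a maximally consistent set of $\mathcal L$-formulas of one sort. For types $\Sigma,\Theta$ of opposite sorts and a proper weight $x$, put
\[F_x(\Sigma,\Theta)=\{i\mid\wn x^i\chi\in\Sigma\mbox{ for some }\chi\in\Theta\}.\]
These are the indices on which $\Sigma$ imposes the lower bound $x$ towards $\Theta$. We use the following terms.
\begin{itemize}
\item $\Sigma$ is {\em linked} to $\Theta$ if there is no $\chi\in\Theta$ with $\opZ\chi\in\Sigma$. In $\LF$, all types of opposite sorts count as linked.
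\item A {\em request} of $\Sigma$ is a formula $\wn x^j\chi\notin\Sigma$ of the sort of $\Sigma$, with $x$ proper. A {\em witness} for it is a type $\Theta$ with $\chi\in\Theta$ and $j\notin F_x(\Sigma,\Theta)$.
\item A {\em block} is a set of types that has members of both sorts, is closed under links, and in which any two types of opposite sorts are linked.
\end{itemize}

\begin{lemma}\label{types}{\rm
Let $\Sigma$ and $\Theta$ be types of opposite sorts.
\begin{enumerate}
\item $F_x(\Sigma,\Theta)\subseteq F_y(\Sigma,\Theta)$ for proper $y\le x$.
\item $F_c(\Sigma,\Theta)=F_c(\Theta,\Sigma)$ for real $c>0$, and being linked is symmetric.
\item Every request of $\Sigma$ has a witness, and every witness is linked to $\Sigma$.
\item $\Sigma$ belongs to a block.
\end{enumerate}}
\end{lemma}

A pair of linked types needs a label that obeys the bounds imposed from both ends. The next definition isolates the properties that make this possible.

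\begin{definition}\label{cs}{\rm
Let $T$ be a set of proper weights closed under $*$. A {\em constraint system} on $T$ is a family $(A_x)_{x\in T}$ of sets of indices of $\mathcal L$ such that
\begin{description}
\item[(C1)] $A_x\subseteq A_y$ whenever $y\le x$.
\end{description}
For $\LF$ and $\LM$, we require in addition that
\begin{description}
\item[(C2)] there is no $x$ with $\sa\in A_x$ and $\ov\sa\in A_{x^*}$.
\end{description}
For $\LB$, we require instead that
\begin{description}
\item[(C3)] each $A_x$ is a filter, and it contains every $i\cup\ov i$ if $x\le\frac12$;
\item[(C4)] if $i\cup j\in A_x$ and $\ov i\in A_{x^*}$, then $j\in A_y$ for all $y<x$ in $T$.
\end{description}
A weight $x\in T$ is {\em sharp} if the hypotheses of (C4) always imply $j\in A_x$. For $\LF$ and $\LM$, every $x\in T$ counts as sharp. A label $\lambda$ is a {\em solution} if $\lambda(i)\ge x$ for all $x\in T$ and $i\in A_x$.}
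\end{definition}

\begin{lemma}[Solution Lemma]\label{solve}{\rm
Let $(A_x)_{x\in T}$ be a constraint system with $T$ finite. If $z$ is sharp and $j\notin A_z$ is an index of $\mathcal L$, then there is a solution $\lambda$ with $\lambda(j)<z$.}
\end{lemma}

\begin{lemma}\label{canon}{\rm
Let $\Sigma$ and $\Theta$ be linked. Let $A_x$ be $F_x(\Sigma,\Theta)\cup F_x(\Theta,\Sigma)$ or, in $\LB$, the filter generated by this set. Then $(A_x)$ is a constraint system on the set of proper weights, and every real weight in it is sharp.}
\end{lemma}

\subsection{The model}
Let $D$ be a discrete scale. For $d\in D$, let $\varepsilon_d>0$ be one third of the distance from $d$ to $D\setminus\{d\}$. A label $\lambda$ {\em fits} the ordered pair $(\Sigma,\Theta)$ if $\lambda(i)\ge x$ for all $x\in W_D$ and $i\in F_x(\Sigma,\Theta)$. It fits {\em with margin} if, moreover, $\lambda(i)\ge d+\varepsilon_d$ for all $d^+\in W_D$ and $i\in F_{d^+}(\Sigma,\Theta)$. The margin keeps a bound strict when an infimum is taken.

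\begin{lemma}[Label Existence Lemma]\label{label}{\rm
Let $\Sigma$ and $\Theta$ be linked, and let $j$ be an index of $\mathcal L$.
\begin{enumerate}
\item Some label $\lambda$ fits both $(\Sigma,\Theta)$ and $(\Theta,\Sigma)$ with margin.
\item If $c\in W_D$ is real and $j\notin F_c(\Sigma,\Theta)$, then there is such a label with $\lambda(j)<c$.
\item If $c^+\in W_D$ and $j\notin F_{c^+}(\Sigma,\Theta)$, then for each $\delta\in(0,\varepsilon_c)$ there is a label $\lambda$ that fits $(\Sigma,\Theta)$ with margin, fits $(\Theta,\Sigma)$, and has $\lambda(j)\le c+\delta$.
\end{enumerate}}
\end{lemma}

Item 3 gives up the margin at $\Theta$, as Example~\ref{ex} shows it must. We arrange the model so that each point loses its margin on at most one pair.

\begin{definition}\label{forest}{\rm
Let $\mathcal B$ be a block. We build a forest in which each node $w$ has a type $\tau(w)\in\mathcal B$. There is one root for each type in $\mathcal B$. For every node $w$, every request $\wn x^j\chi\in\mathcal L(D)$ of $\tau(w)$, and every integer $n\ge2$, we give $w$ a new child $u$ whose type is a witness for the request.

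Let $G$ and $M$ be the sets of nodes of the two sorts. Pairs are labelled as follows.
\begin{itemize}
\item For $w$ and its child $u$ as above, apply Lemma~\ref{label} to $(\tau(w),\tau(u))$ and $j$. Use item 2 if $x=c$, and item 3 with $\delta=\varepsilon_c/n$ if $x=c^+$.
\item For any other two nodes of opposite sorts, use item 1.
\end{itemize}
A propositional symbol is true at $w$ iff it belongs to $\tau(w)$. We denote the resulting model by $\mathfrak M_{\mathcal B}$.}
\end{definition}

\begin{lemma}[Truth Lemma]\label{truth}{\rm
For every node $w$ and every $\phi\in\mathcal L(D)$ of its sort, $\mathfrak M_{\mathcal B},w\models\phi$ iff $\phi\in\tau(w)$.}
\end{lemma}

This completes the proof of Theorem~\ref{main}. For a single formula, the construction depends only on finite data.

\begin{corollary}\label{dec}{\rm
Validity of formulas of $\mathcal L$ with rational degrees is decidable.}
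\end{corollary}
\pf We decide whether $\phi$ is satisfiable. Let $\Phi$ be its set of subformulas and $D$ the least scale containing its degrees. Consider sets $\mathcal Q$ of subsets of $\Phi$, each subset being assigned a sort and containing only formulas of that sort. Define $F_x$, fitting, and requests in $\Phi$ as for types. Call $\mathcal Q$ {\em good} if the following hold.
\begin{itemize}
\item Both sorts occur, and some member contains $\phi$.
\item On the formulas of $\Phi$ of its sort, each member respects $\neg$ and $\wedge$, contains every $\wn0^i\chi$, and contains no $\wn{1^+}^i\chi$.
\item Any two members of opposite sorts satisfy Lemma~\ref{label}(1).
\item For each request $\wn x^j\chi\in\Phi$ of a member $\Sigma$, some member $\Theta\ni\chi$ satisfies the conclusion of Lemma~\ref{label}(2) or (3), according to the form of $x$.
\end{itemize}
If $\phi$ is satisfiable, it belongs to a type in some block. Intersecting the types of that block with $\Phi$ gives a good set, since the sets $F_x$ can only shrink. Conversely, Definition~\ref{forest} and the proof of Lemma~\ref{truth}, restricted to $\Phi$, use only the listed properties. So a good set gives a model of $\phi$. There are finitely many candidates $\mathcal Q$. Only the primitive indices in $\phi$ matter, so the conditions on labels are first-order sentences about $(\mathbb R,+,<)$ with rational parameters, and these are decidable.\epf

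\section{Extension to Arbitrary Degrees and to Finite Contexts}\label{sec5}
\subsection{Countable sets of premises}
By Theorem~\ref{main}, no sound finitary system is strongly complete for the rational scale. We therefore add the following rules, in which $d$ ranges over the rationals in $(0,1]$:
\[(\mathrm L_1)\ \frac{\{\wn d^i\chi\mid d<c\}}{\wn c^i\chi}\quad(c>0),\qquad\qquad(\mathrm L_2)\ \frac{\{\neg\wn d^i\chi\mid d>c\}}{\neg\wn{c^+}^i\chi}\quad(c<1).\]
Following Goldblatt~\cite{gold}, we allow them to be applied inside nested implications and boxes. The {\em limit rules} form the least set of rules that contains $(\mathrm L_1)$ and $(\mathrm L_2)$ and is closed under prefixing all premises and the conclusion by $\alpha\ra$, for a formula $\alpha$ of their sort, or by $\wn e^j\neg$, for a real $e$. We write $\Gamma\vdash^\omega\phi$ if $\phi$ lies in the least set that contains $\Gamma$ and the theorems of $\mathbf S$ of its sort and is closed under (MP) and the limit rules.

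\begin{theorem}\label{inf}{\rm
For every countable set $\Gamma\cup\{\phi\}\subseteq\mathcal L$ of formulas of one sort, $\Gamma\vdash^\omega\phi$ iff $\Gamma\models\phi$. No sound calculus in which each derivation uses only countably many members of $\Gamma$ is complete for all sets $\Gamma$.}
\end{theorem}
\pf The first claim is proved in Appendix~\ref{appB}. For the second, observe that $\wn c^\sa\top\ra\wn{c^+}^\sa\top$ holds at $w$ iff ${\vartriangle}^\sa_w(\top)\ne c$. The set of these formulas for all $c\in[0,1]$ is unsatisfiable, while each proper subset has a model with one object and one attribute.\epf

\subsection{Finite contexts}
Datasets are finite, so the logic of finite contexts is of separate interest. It differs from the general logic by exactly the axiom that we discarded.

\begin{theorem}\label{fin}{\rm
A formula of $\mathcal L$ is valid in all finite models iff it is a theorem of $\mathbf S+(\mathrm B^+)$, where $(\mathrm B^+)$ is taken for $c<1$.}
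\end{theorem}
\pf In a finite model, the argument for (B) in Theorem~\ref{sound} also applies to $(\mathrm B^+)$. For completeness, let $\phi$ be consistent in $\mathbf S+(\mathrm B^+)$, and let $\Phi$ and $D$ be as in Corollary~\ref{dec}. Lemmas~\ref{types}, \ref{canon}, and~\ref{label} hold for types of the extended system, with the same proofs. Now the proof of Lemma~\ref{types}(2) applies to every proper weight. Hence $A_x=F_x(\Sigma,\Theta)$ in Lemma~\ref{canon}, and every proper weight is sharp, by (DS) in the case of $\LB$.

Take a block with a member containing $\phi$. Divide it into finitely many classes according to sort and intersection with $\Phi$. Call a label {\em allowed} for classes $C,C'$ of opposite sorts if it fits both $(\Sigma,\Theta)$ and $(\Theta,\Sigma)$ for some $\Sigma\in C$ and $\Theta\in C'$. We choose finite nonempty sets $\Lambda(C,C')=\Lambda(C',C)$ of allowed labels with the following property. For each request $\wn x^j\chi\in\Phi$ of the members of $C$, there are a class $C'$ whose members contain $\chi$ and a label $\lambda\in\Lambda(C,C')$ with $\lambda(j)<x$. This is possible by Lemma~\ref{label}(1), Lemma~\ref{types}(3), and Lemma~\ref{solve} with $T=W_D$.

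We finish by copying, as in~\cite{gp}. For a sufficiently large $n$, fix surjections $f_{C,C'}=f_{C',C}:\mathbb Z_n\ra\Lambda(C,C')$. The points of the model are the pairs $(C,l)$ with $l\in\mathbb Z_n$, and the valuation is read off $C$. The label of $(C,l)$ and $(C',l')$ is $f_{C,C'}(l+l')$. Thus the labels between a given copy of $C$ and the copies of $C'$ are exactly those in $\Lambda(C,C')$.

By induction, a formula of $\Phi$ holds at $(C,l)$ iff it belongs to the members of $C$. Indeed, consider $\wn x^j\chi\in\Phi$ with $x$ proper. If it belongs to them, then all labels towards points satisfying $\chi$ have $\lambda(j)\ge x$, and there are finitely many such points. Otherwise it is a request, and one of these labels has $\lambda(j)<x$. The other cases are immediate. So $\phi$ has a finite model.\epf

\section{Concluding Remarks}\label{sec6}
We have axiomatized weighted necessity and sufficiency over fuzzy contexts, for one relation and for Boolean combinations of relations. Discreteness of the scale marks the exact limit of finitary strong completeness, and the limit rules cover all countable sets of premises. We have not determined the complexity of the decision problem. It would also be interesting to know what should replace (DS) and (MIX) when relations are intersected by a t-norm other than the minimum, because our use of prime filters depends on the lattice operations.

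\appendix
\section{Proofs of the Lemmas for Theorem~\ref{main}}\label{appA}
\subsection{Proof of Lemma~\ref{types}}
We begin with some derived laws. Let $x$ be proper. By (UG) and (BK), $\vdash\wn x^i\theta$ whenever $\vdash\neg\theta$. Together with (K), this shows that $\wn x^i$ is {\em antitone}: $\vdash\chi\ra\phi$ implies $\vdash\wn x^i\phi\ra\wn x^i\chi$. Since $(\phi\vee\chi)\wedge\neg\phi$ implies $\chi$, antitonicity and (K) give
\[\vdash\wn x^i\phi\wedge\wn x^i\chi\ra\wn x^i(\phi\vee\chi).\]
Hence $\wn x^i\neg$ and $\opU$ are normal boxes. Also, finitely many statements of the form $i\in F_x(\Sigma,\Theta)$ can always be justified by a {\em common formula} $\chi\in\Theta$, namely the conjunction of the individual ones.

1. This follows from (BK).

2. Let $\chi\in\Theta$ and $\phi=\wn c^i\chi\in\Sigma$. By (B), $\wn c^i\phi\in\Theta$, so $i\in F_c(\Theta,\Sigma)$. The other inclusion is symmetric. In $\LB$, $\Sigma$ is linked to $\Theta$ iff $\mathsf0\notin F_1(\Sigma,\Theta)$. In $\LM$, taking a common formula shows that it is linked iff $\{\sa,\ov\sa\}\not\subseteq F_1(\Sigma,\Theta)$. Both conditions are symmetric.

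3. Let $\wn x^j\chi$ be a request. Suppose that $\{\chi\}\cup\{\neg\theta\mid\wn x^j\theta\in\Sigma\}$ is inconsistent. Then $\vdash\chi\ra\theta_1\vee\dots\vee\theta_n$ for some $n\ge0$, with all $\wn x^j\theta_l\in\Sigma$. The derived laws give $\wn x^j\chi\in\Sigma$, a contradiction. So the set extends to a type, which is a witness. In $\LM$ and $\LB$, we have $\vdash\opZ\theta\ra\wn x^j\theta$, by (BK) and, in $\LB$, by (LE). Thus every witness is linked to $\Sigma$.

4. In $\LF$, take all types; both sorts occur by soundness. Otherwise, take the connected component of $\Sigma$ under links. Since $\neg\opZ\top\in\Sigma$, some $\wn1^j\top$ is a request, and so both sorts occur by item 3. Note that $\Sigma_1$ is linked to $\Sigma_2$ iff $\opU\theta\in\Sigma_1$ always implies $\theta\in\Sigma_2$. By (U), the ends of a walk of three links are therefore linked. By induction, so are the ends of any walk of odd length.\epf

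\subsection{Proof of Solution Lemma}
For any weights $x<y$, there is a real $r\in[0,1]$ with $x\le r<y$. Since $T$ is finite and omits $0$ and $1^+$, it follows that
\begin{equation}\label{segment}
\mbox{every downward closed subset of $T$ is $\{x\in T\mid r\ge x\}$ for some $r\in[0,1]$.}
\end{equation}

For $\LF$ and $\LM$, use (C1) and (\ref{segment}) to choose $\lambda$ such that, for $x\in T$, we have $\lambda(j)\ge x$ iff $j\in A_x$. Then $\lambda(j)<z$. Let $j'$ be the other member of $\{\sa,\ov\sa\}$. If $j'\in A_x$, then $j\notin A_{x^*}$ by (C2), and so $\lambda(j')\ge x$ by (\ref{star}). Thus $\lambda$ is a solution.

For $\LB$, we construct the cuts $\{i\mid\lambda(i)\ge x\}$ as a chain of prime filters. Let $J_x$ be the ideal $\{i\mid\ov i\in A_{x^*}\}$. Call a prime filter $P$ {\em $x$-admissible} if $A_x\subseteq P$ and $P\cap J_x=\emptyset$. The second condition is equivalent to $A_{x^*}\subseteq P^*$. Hence $P$ is $x$-admissible iff $P^*$ is $x^*$-admissible.

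\smallskip\noindent{\em Step 1: there is a $z$-admissible $P_z$ with $j\notin P_z$.} If the ideal generated by $J_z\cup\{j\}$ met $A_z$, we would have $i\cup j\in A_z$ for some $i\in J_z$. Sharpness would then give $j\in A_z$. So the prime filter theorem applies.

\smallskip\noindent{\em Step 2: if $P$ is $y$-admissible, then for $x>y$ there is an $x$-admissible $Q\subseteq P$, and for $x<y$ there is an $x$-admissible $Q\supseteq P$.} Let $x>y$. The complement of $P$ is an ideal. If its join with $J_x$ met $A_x$, we would have $i\cup k\in A_x$ with $i\in J_x$ and $k\notin P$. But then $k\in A_y\subseteq P$ by (C4). So the prime filter theorem gives $Q$. For $x<y$, apply this case to $P^*$ and $x^*>y^*$, and apply $*$ to the result.

\smallskip\noindent{\em Step 3: the chain.} Put $P_{z^*}=P_z^*$. Exactly one of $z,z^*$ lies in $T^+=\{x\in T\mid x>\frac12\}$. Starting from it, and moving up and down through $T^+$ by Step 2, choose $x$-admissible $P_x$ for all $x\in T^+$ so that $P_x$ decreases as $x$ increases. Put $P_{x^*}=P_x^*$ for $x\in T^+$. These filters are admissible and decrease along $T\setminus T^+$.

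To join the two halves, let $x_0=\min T^+$, so that $x_0^*=\max(T\setminus T^+)$. If $i\in P_{x_0}$, then $\ov i\notin P_{x_0^*}$, while $i\cup\ov i\in P_{x_0^*}$ by (C3). By primeness, $i\in P_{x_0^*}$. Hence $P_x$ decreases along the whole of $T$.

\smallskip\noindent{\em Step 4: the label.} By (\ref{segment}), we can choose $\lambda$ so that
\[\lambda(i)\ge x\quad\mbox{iff}\quad i\in P_x\qquad\mbox{for all }x\in T\]
holds for primitive $i$. It extends to all $i$ by induction. The case of $\mathsf0$ holds because $x$ is proper, and the cases of $\cap$ and $\cup$ hold because $P_x$ is a prime filter. For complements, (\ref{star}) gives $\lambda(\ov i)\ge x$ iff $i\notin P_{x^*}=P_x^*$ iff $\ov i\in P_x$. Since $A_x\subseteq P_x$ and $j\notin P_z$, the label is as required.\epf

\subsection{Proof of Lemma~\ref{canon}}
Write $F_x=F_x(\Sigma,\Theta)$ and $F'_x=F_x(\Theta,\Sigma)$. By Lemma~\ref{types}, (C1) holds, and $A_c=F_c=F'_c$ for real $c$ (in $\LB$, once we know that $F_c$ is a filter). In $\LF$, there is nothing more to prove.

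In $\LM$, the types are linked, so (CON) applied to a common formula gives
\begin{equation}\label{con}
\sa\notin F_x\quad\mbox{or}\quad\ov\sa\notin F_{x^*},
\end{equation}
and likewise for $F'$. One of $x,x^*$ is real. So if $\sa\in A_x$ and $\ov\sa\in A_{x^*}$, then both memberships hold for $F$ or both hold for $F'$. This proves (C2).

In $\LB$, the sets $F_x$ and $F'_x$ are filters by (LE), (I), and (BK). They contain every $i\cup\ov i$ when $x\le\frac12$, by (H). This gives (C3). Applying (DS) to a common formula, we obtain
\begin{equation}\label{ds}
i\cup j\in F_x\mbox{ and }\ov i\in F_{x^*}\quad\mbox{imply}\quad j\in F_x
\end{equation}
for every proper $x$, and likewise for $F'$. Now suppose that $i\cup j\in A_x$ and $\ov i\in A_{x^*}$.

Let $x=c$ be real. There are $h\in F_{c^*}$ and $k\in F'_{c^*}$ with $h\cap k\le\ov i$. Then $i\le\ov h\cup\ov k$, so $\ov h\cup(\ov k\cup j)\in F_c$. By (\ref{ds}) for $F$, we have $\ov k\cup j\in F_c=F'_c$. By (\ref{ds}) for $F'$, we have $j\in A_c$. Thus $c$ is sharp, and (C4) at $c$ follows from (C1).

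Let $x=c^+$. If $c=0$, no proper weight lies below $x$, so assume $c>0$. There are $h\in F_{c^+}$ and $k\in F'_{c^+}$ with $h\cap k\le i\cup j$. Also, $\ov i\in A_{1-c}=F_{1-c}$. Choose $\chi\in\Theta$ such that $\wn{c^+}^h\chi$ and $\wn{1-c}^{\ov i}\chi$ are in $\Sigma$, and choose $\phi\in\Sigma$ such that $\wn{c^+}^k\phi\in\Theta$. By (MIX), $\wn c^j(\chi\wedge\wn{c^+}^k\phi)\in\Sigma$. The formula in parentheses belongs to $\Theta$, so $j\in A_c$. This gives (C4) at $c^+$.\epf

\subsection{Proof of Label Existence Lemma}
We keep the notation $F_x$ and $A_x$. The intervals $[d-\varepsilon_d,d+\varepsilon_d]$ for $d\in D$ are pairwise disjoint, and $\varepsilon_{1-d}=\varepsilon_d$. Let
\[V=[0,1]\setminus\bigcup_{d\in D}\{r\mid0<|r-d|<\varepsilon_d\}.\]
This set is compact, contains $D$, and is closed under $r\mapsto1-r$. For $T=W_D$, it has two further properties.
\begin{description}
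\item[(V1)] For each $x\in T$, the set $\{r\in V\mid r\ge x\}$ is clopen in $V$.
\item[(V2)] For each $r\in[0,1]$, there is $r'\in V$ such that $r\ge x$ iff $r'\ge x$ for all $x\in T$.
\end{description}
The first holds because the degree of $x$ is isolated in $V$. For the second, if $0<|r-d|<\varepsilon_d$, move $r$ away from $d$ until it first reaches $V$.

By (\ref{star}), each condition $\lambda(i)\ge x$ is a finite Boolean combination of conditions $\lambda(\sbb)\ge x$ and $\lambda(\sbb)\ge x^*$ with $\sbb$ primitive. For $x\in T$, it therefore defines a clopen subset of the compact space $V^{\Pi_0}$. Moreover, its truth is unchanged when the primitive values are replaced as in (V2).

\smallskip\noindent{\em Item 2.} Restrict $(A_x)$ to any finite $*$-closed subset of $W_D$ containing $c$. By Lemmas~\ref{solve} and~\ref{canon}, the restriction has a solution with $\lambda(j)<c$. By (V2), we may take it in $V^{\Pi_0}$. By compactness, some $\lambda\in V^{\Pi_0}$ with $\lambda(j)<c$ is a solution on all of $W_D$. It fits both ordered pairs. It does so with margin, because every $\lambda(i)$ lies in $V$, and $V$ misses each interval $(d,d+\varepsilon_d)$.

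\smallskip\noindent{\em Item 1.} In $\LF$, take the constant label $1$. In $\LM$ and $\LB$, some index lies outside $F_1$ because the types are linked, and so item 2 applies.

\smallskip\noindent{\em Item 3.} The weight $c^+$ need not be sharp, so we split it in two. Let $e=c+\delta$ and $T=W_D\cup\{e^+,1-e\}$. This is a $*$-closed set of proper weights. In it, $e^+$ immediately follows $c^+$, and $1-e$ immediately precedes $1-c$. Keep $A_x$ for $x\in W_D$, and at the two new weights use the sets
\[A_{e^+}:=F_{c^+},\qquad A_{1-e}:=F_{1-c}.\]
We check that this is a constraint system on $T$ in which $e^+$ is sharp.
\begin{itemize}
\item For (C1), we have $A_d=F_d\subseteq F_{c^+}\subseteq A_{c^+}$ for all $d>c$ in $D$, and $A_{1-e}$ repeats the adjacent set $A_{1-c}$.
\item Condition (C2) at the new weights is (\ref{con}).
\item For (C3), $e^+\le\frac12$ implies $c^+\le\frac12$. Also, $1-e\le\frac12$ implies $1-c\le\frac12$, since $c<\frac12$ would give $e<c+(1-2c)/3<\frac12$.
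\item For (C4), both new weights are sharp by (\ref{ds}), and the old real weights remain sharp. At an old weight $d^+$ with $d>0$, the hypotheses of (C4) still give the conclusion for $y=d$, which suffices by (C1). At $0^+$, the condition is vacuous.
\end{itemize}

Let $V'=V\cup\{e,1-e\}$. It is compact and closed under $r\mapsto1-r$, and it satisfies (V1) and (V2) for the new $T$ by the same arguments. In (V2), points of $(c,e)$ now move to $e$, which is still below $e^+$, and points of $(1-e,1-c)$ move to $1-e$. Since $j\notin A_{e^+}$, the argument for item 2 gives a solution $\lambda$ on $T$ with values in $V'$ and $\lambda(j)<e^+$. That is, $\lambda(j)\le c+\delta$.

This label fits both ordered pairs. To check the margin for $(\Sigma,\Theta)$, let $d^+\in W_D$ and $i\in F_{d^+}$. If $d\ne c$, then $\lambda(i)>d$, and $V'$ misses $(d,d+\varepsilon_d)$. If $d=c$, then $i\in A_{e^+}$, so $\lambda(i)>e$, and $V'$ misses $(e,c+\varepsilon_c)$. In both cases, $\lambda(i)\ge d+\varepsilon_d$.\epf

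\subsection{Proof of Truth Lemma}
We use induction on $\phi$, for both sorts at once. Symbols and connectives are routine, and (BK) settles the weights $0$ and $1^+$. Let $\phi=\wn x^i\chi$ with $x\in W_D$.

Suppose that $\phi\in\tau(w)$. If $u\models\chi$, then $\chi\in\tau(u)$ by induction, so $i\in F_x(\tau(w),\tau(u))$. The label of $w$ and $u$ fits $(\tau(w),\tau(u))$, and hence $\tilde I_i(w,u)\ge x$. For real $x$, this gives $w\models\phi$. Now let $x=c^+$, so that $c<1$. Unless $u$ is the parent of $w$, the label fits with margin, and $\tilde I_i(w,u)\ge c+\varepsilon_c$. There is at most one parent, and if it satisfies $\chi$, its value also exceeds $c$. Thus ${\vartriangle}^i_w(\chi)>c$.

Suppose that $\phi\notin\tau(w)$. Then $\phi$ is a request, and the children $u_2,u_3,\ldots$ created for it satisfy $\chi$ by induction. If $x=c$, then $\tilde I_i(w,u_2)<c$. If $x=c^+$, then $\tilde I_i(w,u_n)\le c+\varepsilon_c/n$ for all $n$, so ${\vartriangle}^i_w(\chi)\le c$. In both cases, $w\not\models\phi$.\epf

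\section{Proof of Theorem~\ref{inf}}\label{appB}
The rules $(\mathrm L_1)$ and $(\mathrm L_2)$ preserve truth at each point. Both prefixing operations retain this property, because $w\models\wn e^j\neg\theta$ iff $\theta$ holds at all $u$ with $\tilde I_j(w,u)<e$. This proves soundness.

Closure of the limit rules under $\alpha\ra$ gives the deduction theorem for $\vdash^\omega$. So it suffices to satisfy a countable $\vdash^\omega$-consistent set $\Gamma$. Restrict the language to countably many symbols and primitive indices and to a countable scale $D\supseteq\mathbb Q\cap[0,1]$, so that it still contains $\Gamma$. Restrict the calculus accordingly. Then $\Gamma$ remains consistent, and there are only countably many formulas and limit rules. Lemmas~\ref{types}--\ref{canon} hold for the restricted language and weights in $W_D$, with the same proofs. Call a type {\em regular} if it is closed under the limit rules.

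\smallskip\noindent{\em Step 1: every $\vdash^\omega$-consistent set extends to a regular type.} Enumerate the formulas and the limit rules of its sort. At a formula, add it or its negation. At a rule, add the negation of some premise if this is $\vdash^\omega$-consistent. Otherwise all premises are derivable, and we add the conclusion. By the deduction theorem, each stage can be kept $\vdash^\omega$-consistent. The union is a type, and it is closed under every limit rule.

\smallskip\noindent{\em Step 2: every request $\wn c^j\chi$ of a regular type $\Sigma$, with $c$ real, has a regular witness.} The set $X=\{\theta\mid\wn c^j\neg\theta\in\Sigma\}$ contains the theorems and is closed under (MP). By regularity of $\Sigma$, it is also closed under the limit rules. Since $\neg\chi\notin X$, Step 1 extends $X\cup\{\chi\}$ to a regular type $\Theta$. If $\wn c^j\theta\in\Sigma$, then $\neg\theta\in X\subseteq\Theta$. So $\Theta$ is a witness.

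\smallskip\noindent{\em Step 3: labels.} For linked $\Sigma$ and $\Theta$, let $K(\Sigma,\Theta)$ be the set of labels with $\lambda(i)\ge d$ for all real $d\in W_D$ and $i\in F_d(\Sigma,\Theta)$. By Lemma~\ref{types}(2), $K(\Sigma,\Theta)=K(\Theta,\Sigma)$. If $c\in W_D$ is real and $j\notin F_c(\Sigma,\Theta)$, then some $\lambda\in K(\Sigma,\Theta)$ has $\lambda(j)\le c$. Indeed, all these conditions are closed in the compact space $[0,1]^{\Pi_0}$, and any finitely many of them can be met by Lemmas~\ref{solve} and~\ref{canon}. As in Lemma~\ref{label}(1), it follows that $K(\Sigma,\Theta)$ is never empty.

\smallskip\noindent{\em Step 4: the model.} Extend $\Gamma$ to a regular type, and let $\mathcal B$ consist of the regular types in its block. Both sorts occur in $\mathcal B$. In $\LM$ and $\LB$, this follows from $\neg\opZ\top$ and Step 2. In $\LF$, the formulas true at any point of any model form a regular type.

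Build a forest with one root for each member of $\mathcal B$. For each node $w$ and each request $\wn c^j\chi$ of $\tau(w)$ with $c$ real, add a child $u$ whose type is a regular witness. Give the pair a label in $K(\tau(w),\tau(u))$ with $\lambda(j)\le c$. Give every other pair of nodes of opposite sorts any label in the corresponding set $K$. Read the valuation off the types.

We show by induction that $w\models\phi$ iff $\phi\in\tau(w)$. Assume this for $\chi$, and put $r={\vartriangle}^i_w(\chi)$. For every real $d\in W_D$, the construction gives
\begin{equation}\label{approx}
r\ge d\ \mbox{ if }\wn d^i\chi\in\tau(w),\qquad r\le d\ \mbox{ if }\wn d^i\chi\notin\tau(w).
\end{equation}
There are four cases for proper weights.
\begin{itemize}
\item If $\wn c^i\chi\in\tau(w)$, then $r\ge c$ by (\ref{approx}).
\item If $\wn c^i\chi\notin\tau(w)$, then $(\mathrm L_1)$ gives a rational $d\in(0,c)$ with $\wn d^i\chi\notin\tau(w)$. So $r\le d<c$.
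\item If $\wn{c^+}^i\chi\in\tau(w)$, then $(\mathrm L_2)$ gives a rational $d>c$ with $\wn d^i\chi\in\tau(w)$. So $r\ge d>c$.
\item If $\wn{c^+}^i\chi\notin\tau(w)$, then (BK) and (\ref{approx}) give $r\le d$ for every rational $d\in(c,1]$. So $r\le c$.
\end{itemize}
The remaining cases are routine. Hence $\Gamma$ holds at one of the roots.\epf

\section{Proof of Proposition~\ref{indep}}\label{appC}
We use labels with values in an ordered field extending $\mathbb R$ with a positive infinitesimal $\eta$. As before, $r\ge d^+$ means $r>d$. Let $c=\frac34$, and let $\sa_1,\sa_2,\sbb_1,\sbb_2$ be distinct primitive indices. Define four labels by
\[\begin{array}{ll}
\lambda_g(\sa_1)=c+\eta,\quad&\lambda_g(\sbb_2)=c,\\
\lambda_m(\sa_1)=c,&\lambda_m(\sbb_2)=c+\eta,\\
\mu_n(\sa_n)=c+\eta,&\mu_n(\sbb_n)=c+\eta\qquad(n=1,2),
\end{array}\]
with all other primitive values equal to $\frac12$. Take one object $g$ and one attribute $m$. For $w\in\{g,m\}$, declare $\wn x^i\chi$ true at $w$ iff $x\ne1^+$ and either the other point falsifies $\chi$ or $\lambda(i)\ge x$ for all $\lambda\in\{\lambda_w,\mu_1,\mu_2\}$.

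Here $\opU\chi$ says that the other point satisfies $\chi$, so (U) holds. The rules preserve truth at both points, and all other axioms except (B) and (MIX) hold label by label. For (B), we show that the two triples of labels obey the same real lower bounds. Suppose that $\lambda_g(i)<d\le\lambda_m(i)$ with $d$ real. The two values differ by an infinitesimal, which forces $d=\frac14$ and $\lambda_g(\ov i)=c+\eta$. Write $\ov i$ as a lattice combination of primitive indices and their complements. The only one of these that exceeds $c$ under $\lambda_g$ is $\sa_1$, and it also exceeds $c$ under $\mu_1$. Hence $\mu_1(\ov i)>c$, that is, $\mu_1(i)<d$. The opposite case is the same, with $\sbb_2$ and $\mu_2$.

Finally, let $\phi$ and $\chi$ be $\top$, and put
\[\begin{array}{ll}
h=\sa_1\cup\sa_2,\qquad&i=(\sa_1\cap\sbb_2)\cup(\sa_2\cap\sbb_1),\\
k=\sbb_1\cup\sbb_2,&j=(\sa_1\cap\sbb_1)\cup(\sa_2\cap\sbb_2).
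\end{array}\]
Then $h\cap k\le i\cup j$, the antecedent of (MIX) is true at $g$, and $\wn{c^+}^k\top$ is true at $m$. But $\lambda_g(j)=\frac12<c$, so this instance of (MIX) is false at $g$.\epf

\end{document}
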